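# Computing Safe Controls from Verified ReLU Neural Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Control Barrier Function (CBF) is meant to prove that safe inputs exist and to make them easy to compute. For neural CBFs (NCBFs) with ReLU activation, existence can now be verified exactly and without reference to any control policy. This paper asks whether efficient control follows. We show that the answer is governed by the *bias tolerance* $\rho$, the amount by which the biases can be perturbed without invalidating the barrier. For networks of any depth and nonlinear control-affine dynamics, we give a safe sampled-data controller whose running time is linear in $1/\rho$ and polynomial in the size and conditioning of the problem. It works even when no continuous safe policy exists. Computing safe inputs is PLS-complete when $\rho$ may be exponentially small, and NP-hard when $\rho=0$. Both lower bounds hold for one hidden layer, polynomially bounded weights and a constant safety margin. Under a standard complexity assumption, it follows that a ReLU NCBF can be superpolynomially smaller than every safe sampled-data controller and every well-conditioned tanh or sigmoid NCBF. Tolerance also simplifies verification. For linear dynamics, verifying one network is $\Pi_2^p$-complete, whereas verifying all networks in a ball of biases is coNP-complete.

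## 1 Introduction

CBFs are widely used for safe control because they reduce a requirement on entire trajectories to a constraint on the current input [2]. When the barrier is smooth, this constraint is one linear inequality, so the safety certificate doubles as a controller. Neural barriers extend the approach to complicated safe regions [3]. Zhang, Wu, Vorobeychik and Clark [1] gave an exact verification method for ReLU NCBFs that accounts for their nondifferentiable points. A distinguishing feature of their method is that no policy is verified along with the barrier. Inputs are instead computed online by an optimization over the activation sets at the current state, of which there may be exponentially many.

In this paper, we consider whether a barrier verified in this way can be turned into an efficient controller. In general it cannot, even when it satisfies the barrier inequality with a large margin. What it may lack is tolerance to perturbation of its own biases. Our results are as follows.

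| Bias tolerance $\rho$ | Computing a safe input | Verification (linear dynamics) |
|---|---|---|
| inverse polynomial | polynomial time | coNP-complete |
| positive, given in binary | PLS-complete | coNP-complete |
| zero | NP-hard | $\Pi_2^p$-complete |

Our controller treats the pre-activations of the neurons as free variables and runs a local search on them. Our lower bounds use a vehicle that moves forward at constant speed among box-shaped obstacles. They apply to every sampled-data controller, whether or not it uses the barrier.

**Related Work** The method of [1] was accelerated in [4] and simplified for systems without inputs in [5]. Filters that enforce only the currently active pieces of a nonsmooth barrier can be unsafe [6]. A classical way to use a nonsmooth certificate is sample-and-hold feedback built from its quadratic envelope [7], which requires a global optimization at each sample. We adapt that idea, taking the envelope over the biases so that local optimization suffices. The resulting penalty function is the one used for training in [8]. Our sign conditions on multipliers are a form of the optimality conditions of [9], whose constraint qualification holds automatically once the biases are variables.

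coNP-completeness is known for input–output verification of shallow networks [10], ReLU Lyapunov conditions [11], and discrete-time control invariance of convex polytopes [12]. Backdoor detection [13] and network surjectivity [14] are complete at the second level of the polynomial hierarchy. Testing local optimality of a piecewise affine function is coNP-hard [15], which is the phenomenon behind our case $\rho=0$. Approaching its stationary points is hard for general Lipschitz functions in the black-box model [16]. We are not aware of earlier complexity bounds for control from an already verified ReLU barrier. Our reduction uses exact-one satisfiability [17], the Lovász extension [18], and geometrically separated scales in the spirit of [19].

**Organization** Section 2 fixes the model. Section 3 states the problem and characterizes tolerant barriers. Section 4 gives the controller, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the supplementary material.

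## 2 Model and Preliminaries

This section introduces the system, the network and the complexity classes that we use.

### 2.1 System Model and Safety Definition

The dynamics are
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=\{u\in\mathbb R^m:Au\le c\},$$
where $f,g$ are continuous and $\mathcal U$ is a nonempty, bounded, rational polyhedron. A trajectory is *safe* if it remains in a given closed set $\mathcal C$. A *sampled-data controller* measures the state periodically and holds its input between measurements.

### 2.2 Neural Network Background and Notation

Number the $N$ hidden neurons layer by layer and let $\sigma(t)=\max\{0,t\}$. With a perturbation $\delta\in\mathbb R^N$ added to the biases, the pre-activations $a=a(x,\delta)$ and the output are
$$a=Vx+W\sigma(a)+r+\delta,\qquad b_\delta(x)=\Omega^T\sigma(a)+\psi,$$
where $W$ is strictly lower triangular. We write $b=b_0$ and $\mathcal D=\{x:b(x)\ge0\}$.

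Primes denote one-sided directional derivatives. Thus $\sigma'(a_j;t)$ equals $t$, $0$ or $\sigma(t)$ when $a_j$ is positive, negative or zero, respectively. Unmarked norms are Euclidean.

Where $b(x)=0$, the tangent cone of $\mathcal D$ is $\{v:b'(x;v)\ge0\}$. The exact invariance condition of [1] is therefore
$$b(x)=0\ \Longrightarrow\ \exists u\in\mathcal U:\ b'(x;f(x)+g(x)u)\ge0.\tag{1}$$

### 2.3 Complexity Background

A *local search relation* is given by Boolean circuits $\mathrm{next}(\zeta,\pi)$ and $\mathrm{val}(\zeta,\pi)\in\mathbb Z_{\ge0}$. It accepts $(\zeta,\pi)$ when $\pi$ is a local optimum of the instance $\zeta$, meaning that $\mathrm{val}(\zeta,\mathrm{next}(\zeta,\pi))\le\mathrm{val}(\zeta,\pi)$. The class PLS consists of the search problems reducible to finding such a $\pi$ [20].

Deciding whether a circuit $R$ is *total*, meaning that $\forall\zeta\,\exists\pi:R(\zeta,\pi)=1$, is $\Pi_2^p$-complete. Hardness of search problems refers to polynomial-time Turing reductions.

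## 3 Problem Formulation and Safety Conditions

We first state the control problem and then derive an exact condition for bias tolerance.

### 3.1 Problem Formulation

Let $\Delta_0=\{0\}$, and let $\Delta_\rho=\{\delta:\|\delta\|_\infty<\rho\}$ for $\rho>0$.

**Definition 1.** Let $\gamma\in(0,1]$ and $\rho\in[0,1]$. The network $b$ is *$(\gamma,\rho)$-valid* if, for every $\delta\in\Delta_\rho$ and every $x$ with $|b_\delta(x)|<\gamma$, some $u\in\mathcal U$ satisfies
$$b_\delta'(x;f(x)+g(x)u)\ge\gamma.$$

We call $\gamma$ the *margin* and $\rho$ the *tolerance*. Validity implies (1). Conditioning is measured by one integer $\Lambda\ge N$.

**Assumption 1.**

- The norms of $V$, $W$ and $\Omega$ are at most $\Lambda$.
- Both $|b_\delta(x)-b_{\tilde\delta}(\tilde x)|$ and $\|a(x,\delta)-a(\tilde x,\tilde\delta)\|_1$ are at most $\Lambda(\|x-\tilde x\|+\|\delta-\tilde\delta\|)$.
- For $u\in\mathcal U+[-1,1]^m$, the field $f+gu$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ within distance one of $\{b>-\gamma\}$.

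For fixed depth and polynomially bounded weights, the first two items hold with polynomial $\Lambda$. We use the sampling period
$$h=\frac{\gamma}{32\Lambda^3},$$
which does not depend on $\rho$.

**Problem 1.** Given a $(\gamma,\rho)$-valid network satisfying Assumption 1, a state $x_0$ with $|b(x_0)|\le\gamma/2$, and the values $f_0=f(x_0)$ and $g_0=g(x_0)$, find $u\in\mathcal U$ such that
$$b\big(x_0+h(f_0+g_0u)\big)\ge b(x_0)+\gamma h/2.$$

All data are rational. The *size* of an instance is its bit length plus $\Lambda+1/\gamma$. Hardness therefore cannot come from large Lipschitz constants, a small margin or fast sampling.

**Lemma 1.** Problem 1 has a solution for every $\rho\ge0$. Moreover, consider a controller that at each time $kh$ receives $\hat x$ with $\|\hat x-x(kh)\|\le h^2$. Suppose it applies a solution of Problem 1 at $\hat x$ if $b(\hat x)\le\gamma/2$, and an arbitrary input in $\mathcal U$ otherwise. If $b(x(0))\ge0$, then $b\ge0$ at all sampling times and $b\ge-\gamma/32$ at all times.

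Solving Problem 1 thus gives a safety filter for any nominal policy whenever $\{b>-\gamma\}\subseteq\mathcal C$.

### 3.2 Exact Conditions for Tolerance

**Example:** Let $\dot s=1$, $\dot y=u$ and $|u|\le1$. The network
$$b=4\sigma(y)-2\sigma(y+2)+4-\sigma(s)+\sigma(s-2)$$
equals $2|y|-s$ for $y\ge-2$ and $0\le s\le2$, so it describes a wedge-shaped obstacle. It is $(1,1/100)$-valid: take $u=1$ when the first pre-activation is nonnegative, and $u=-1$ otherwise. The two faces of the wedge require $u\ge1/2$ and $u\le-1/2$, so no continuous policy makes $\mathcal D$ invariant.

The same function is computed by $2\sigma(y)+2\sigma(-y)-2\sigma(-y-2)-\sigma(s)+\sigma(s-2)$. This network has no positive tolerance, because lowering its first two biases flattens the tip of the wedge. Tolerance is thus a property of the network and not only of the function.

**Definition 2.** For $\mu\in\mathbb R^N$, put $\lambda=\Omega+W^T\mu$. We call $\mu$ an *$\varepsilon$-multiplier* at $(x,\delta)$ if
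$$\lambda_j\,\sigma'(a_j;t)-\mu_jt\le\varepsilon\qquad\text{for all }j\text{ and }t=\pm1.$$
A *multiplier* is a $0$-multiplier.

Explicitly, a multiplier satisfies
$$\mu_j=\lambda_j\ \text{ if }a_j>0,\qquad \mu_j=0\ \text{ if }a_j<0,\qquad \lambda_j\le\mu_j\le0\ \text{ if }a_j=0.\tag{2}$$
These are the backpropagation equations, with a sign constraint at each unstable neuron. The vector $V^T\mu$ plays the role of the gradient.

**Lemma 2.** Let $\mu$ be an $\varepsilon$-multiplier at $(x,\delta)$. Let $\dot a$ and $\dot b$ be the derivatives of $a(x,\delta)$ and $b_\delta(x)$ in a direction $(v,\xi)$. Then
$$\dot b\le\mu^T(Vv+\xi)+\varepsilon\|\dot a\|_1.$$

**Proposition 1.** Let $\rho>0$. Then $b$ is $(\gamma,\rho)$-valid if and only if
$$\max_{u\in\mathcal U}\ \mu^TV\big(f(x)+g(x)u\big)\ge\gamma\tag{3}$$
for all $\delta\in\Delta_\rho$, all $x$ with $|b_\delta(x)|<\gamma$, and all multipliers $\mu$ at $(x,\delta)$.

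In [1], a counterexample carries one dual vector for each activation set that meets at $x$. With positive tolerance, the single vector $\mu$ suffices.

## 4 Control Algorithm

Proposition 1 suggests computing a multiplier and using it as a gradient. Multipliers need not exist at a given point, as at the tip of the wedge, so we search for a nearby network that has one.

### 4.1 A Lifted Barrier

Any $a\in\mathbb R^N$ is the pre-activation vector at $x$ for the perturbation $\delta(x,a)=a-Vx-W\sigma(a)-r$. Define
$$E(x,a)=\Omega^T\sigma(a)+\psi-\frac K2\|\delta(x,a)\|^2.$$
For fixed $a$, this function is quadratic in $x$. Since $b_\delta(x)\le b(x)+\Lambda\|\delta\|$, it satisfies
$$E(x,a)\le b(x)+\frac{\Lambda^2}{2K}.\tag{4}$$
It therefore suffices to increase $E$. When no single coordinate of $a$ can do so, $K\delta(x,a)$ is an approximate multiplier. Validity of the perturbed network then supplies an input that increases $E$.

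### 4.2 Computing a Safe Input

Set
$$K=\Big\lceil\frac{8\Lambda^2}{\gamma h}+\frac{2\Lambda}{\rho}\Big\rceil,\qquad\eta=\frac h{2K\Lambda},\qquad I=K\Lambda,\qquad\tau=\frac hI.$$

**Algorithm 1.** Start with $i=0$, $w=0\in\mathbb R^m$, and $a$ equal to $a(x_0,0)$ rounded to $\eta\mathbb Z^N$. Throughout, let $x=x_0+\tau(if_0+g_0w)$. While $i<I$, do one of the following.

1. *Neuron move.* If replacing $a$ by some $a\pm\eta e_j$ raises $E(x,a)$ by more than $K\eta^2\Lambda^2$, make the first such replacement.
2. *State move.* Otherwise let $\mu=K\delta(x,a)$. Maximize $\mu^TVg_0u$ over $\mathcal U$, and round the maximizer to $\hat u\in h\mathbb Z^m$. Add $\hat u$ to $w$ and increase $i$ by one.

Return a point of $\mathcal U$ within $\ell_\infty$ distance $h$ of $w/I$.

**Theorem 1.** For $\rho>0$, Algorithm 1 solves Problem 1 in time $\mathrm{poly}(\text{size})/\rho$. Furthermore, Problem 1 with $\rho>0$ reduces in polynomial time to a problem in PLS.

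## 5 Lower Bounds

We next show that the dependence on $\rho$ cannot be removed, or made polynomial in $\log(1/\rho)$, under standard assumptions. The hard instances use the system
$$\dot s=1,\qquad\dot y=u,\qquad u\in[-1,1]^m.\tag{5}$$

### 5.1 Hardness of Control

**Proposition 2.** From a circuit $R(\zeta,\pi)$ one can construct in polynomial time a system (5), a safe set $\mathcal C$, a network $b$, and an affine map $\zeta\mapsto x(\zeta)$ of initial states. The complement of $\mathcal C$ is a union of polynomially many axis-parallel boxes, possibly unbounded. The network has one hidden layer and polynomially bounded weights and biases. The following hold.

- (a) $b(x(\zeta))\ge0$ for every Boolean $\zeta$, and $\{b>-1\}\subseteq\mathcal C$.
- (b) If a trajectory from $x(\zeta)$ is safe on $[0,5]$, rounding its final state reveals a $\pi$ with $R(\zeta,\pi)=1$.
- (c) If $R$ is total, then $b$ is $(1,0)$-valid. Otherwise $b$ violates (1).
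- (d) If $R$ is a local search relation, the construction can be modified so that $b$ is also $(1,\rho)$-valid, for a rational $\rho>0$ computed in polynomial time.

For (c), the safe routes leave a single point in directions that encode solutions. Perturbing the biases can create dead ends near that point, so (d) requires more. We add a hierarchy of ever smaller copies of the construction, arranged as a binary counter that runs the local search. Together they always push the state into a usable direction, although the largest copy may receive its push only after exponentially many turns.

**Theorem 2.** Problem 1 is PLS-complete for $\rho>0$ and NP-hard for $\rho=0$. Hardness holds for system (5), one hidden layer and $\gamma=1$. For $(1,0)$-valid networks, it is NP-hard even to find a feasible input of the safety filter [1, Eq. (10)] at one given state.

Call a function $\tilde b$ a *certificate with margin $\gamma$* for such an instance if it is $(\gamma,0)$-valid, is nonnegative at every $x(\zeta)$, and satisfies $\{\tilde b>-\gamma\}\subseteq\mathcal C$.

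**Corollary 1.** Suppose some problem in PLS has no polynomial-size circuits. Then there is a sequence of instances with polynomial-size one-hidden-layer ReLU certificates, of margin $1$, polynomially bounded weights and positive tolerance, for which none of the following exists.

1. A safe sampled-data controller with polynomial circuit size, memory and sampling rate.
2. A tanh or sigmoid certificate.
3. A ReLU certificate together with a ReLU policy that takes values in $\mathcal U$ and supplies the input in Definition 1.

In items 2 and 3, the depth is fixed, and the size, weights and inverse margin are polynomially bounded.

It was observed in [1] that verifying against one particular policy can reject a correct barrier. Item 3 shows that choosing a different barrier and policy need not repair this.

### 5.2 Hardness of Verification

**Theorem 3.** Let $f$ be affine and $g$ constant, with rational data.

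1. Deciding (1) is $\Pi_2^p$-complete, and so is deciding $(\gamma,0)$-validity.
2. Given $\gamma$ and $\rho>0$, deciding $(\gamma,\rho)$-validity is coNP-complete.

The upper bounds hold for any depth, and the lower bounds hold for one hidden layer.

Unless NP = coNP, condition (1) therefore has no polynomial-time encoding as infeasibility of a mixed-integer linear program. Validity with positive tolerance does have one.

## 6 Conclusion

This paper studied the cost of using a verified ReLU NCBF. Exact verification proves that safe inputs exist, but they can be intractable to compute. Verifying a ball of biases of inverse-polynomial radius yields a polynomial-time controller, and for linear dynamics it also lowers the complexity of verification. The lower bounds are worst-case statements in growing dimension. We have not optimized the exponents in Theorem 1 or tested the algorithm numerically. Training networks for large tolerance is a natural next step.

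## A Supplementary Material

Sections A.1–A.4 prove the results of Sections 3 and 4. Sections A.5–A.7 build and analyze the hard instances. Sections A.8–A.10 derive the consequences.

### A.1 Proof of Lemma 1

Maximize $b(x_0+tf_0+g_0w)-\gamma t/2$ over the compact set $\{0\le t\le h,\ w\in t\,\mathcal U\}$. The resulting point $x$ is within $\Lambda h$ of $x_0$, so $|b(x)|<\gamma$. By validity and Assumption 1, some $u\in\mathcal U$ has
$$b'(x;f_0+g_0u)\ge\gamma-\Lambda^3h>\gamma/2.$$
If $t<h$, then $(1,u)$ is a feasible direction of increase. Hence $t=h$, and $w/h$ solves Problem 1.

For the second claim, suppose $b(x(kh))\ge0$. Then $b(\hat x)\ge-\Lambda h^2\ge-\gamma/2$, and during one period $b$ changes by at most $\Lambda^2h\le\gamma/32$. If $b(\hat x)>\gamma/2$, then $b$ stays positive.

Otherwise, the trajectory stays within $2\Lambda h$ of $\hat x$, so it ends within $3\Lambda^2h^2$ of $\hat x+h(f(\hat x)+g(\hat x)u)$. Thus $b$ rises over the period by at least $\gamma h/2-4\Lambda^3h^2>0$. Induction on $k$ completes the proof. ∎

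### A.2 Proof of Lemma 2

The chain rule gives $\dot a=Vv+W\sigma'(a;\dot a)+\xi$ and $\dot b=\Omega^T\sigma'(a;\dot a)$. Hence, for every $\mu$,
$$\dot b=\mu^T(Vv+\xi)+\sum_j\big[\lambda_j\sigma'(a_j;\dot a_j)-\mu_j\dot a_j\big].\tag{6}$$
By positive homogeneity, the $j$-th bracket is at most $\varepsilon|\dot a_j|$. ∎

### A.3 Proof of Proposition 1

Necessity follows from Lemma 2 with $\varepsilon=0$ and $\xi=0$.

For sufficiency, fix $\delta\in\Delta_\rho$ and $x$ with $|b_\delta(x)|<\gamma$. Let $F=f(x)+g(x)\mathcal U$, and let $\varphi(v,\xi)$ be the directional derivative of $(x,\delta)\mapsto b_\delta(x)$. Then $\varphi$ is Lipschitz and positively homogeneous, and $b_{\delta+\xi}(x+v)=b_\delta(x)+\varphi(v,\xi)$ for small $(v,\xi)$.

For $M>0$, let $(v,\xi)$ maximize
$$\varphi(v,\xi)-\tfrac M2\|\xi\|^2-\tfrac M2\operatorname{dist}(v,F)^2.$$
Let $\bar v$ be the projection of $v$ onto $F$, and put $p=M(v-\bar v)$ and $\mu=M\xi$. Optimality gives
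$$\varphi'\big((v,\xi);(\hat v,\hat\xi)\big)\le p^T\hat v+\mu^T\hat\xi\qquad\text{for all }(\hat v,\hat\xi).\tag{7}$$

For small $t>0$, the left side of (7) is the derivative of the network at $(x_t,\delta_t)=(x+tv,\delta+t\xi)$. At that point, any pair $(\hat v,\dot a)$ is realized by taking $\hat\xi=\dot a-V\hat v-W\sigma'(a;\dot a)$. Equations (6) and (7) therefore give
$$(V^T\mu-p)^T\hat v+\sum_j\big[\lambda_j\sigma'(a_j;\dot a_j)-\mu_j\dot a_j\big]\le0\qquad\text{for all }\hat v,\dot a.$$
Hence $p=V^T\mu$, and $\mu$ is a multiplier at $(x_t,\delta_t)$.

The conditions on $(x,\delta)$ are open, so (3) applies at $(x_t,\delta_t)$ for small $t$. Letting $t\to0$ gives $p^T\bar v=\max_{v'\in F}p^Tv'\ge\gamma$. Taking $(\hat v,\hat\xi)=\pm(v,\xi)$ in (7) now yields
$$\varphi(v,\xi)=p^Tv+\mu^T\xi\ge p^T\bar v\ge\gamma.$$

Inequality (7) also bounds $\|(p,\mu)\|$ by the Lipschitz constant of $\varphi$. Thus $(v,\xi)$ is within $O(1/M)$ of $(\bar v,0)$. Letting $M\to\infty$ gives $\max_{v'\in F}\varphi(v',0)\ge\gamma$. ∎

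### A.4 Proof of Theorem 1

Call $(i,w,a)$ a *configuration* if $i\in\{0,\dots,I\}$, $a\in\eta\mathbb Z^N$, $w\in h\mathbb Z^m\cap i(\mathcal U+[-h,h]^m)$, and
$$E(x,a)\ge b(x_0)-\frac{\Lambda^2}{2K}+\frac34\gamma\tau i.\tag{8}$$
Every configuration has $\|x-x_0\|\le\Lambda h$. We also use $\|g_0u\|\le\Lambda\|u\|_\infty$ for all $u$, which follows from the last item of Assumption 1.

*Initialization.* Rounding changes $a$ by at most $\eta\Lambda=h/(2K)$, so $\|\delta\|\le\Lambda h/K$. Hence $E\ge b(x_0)-(\Lambda h+\Lambda^2h^2)/(2K)$, and (8) holds. Neuron moves clearly preserve configurations.

*State moves.* Consider a configuration with $i<I$ at which no neuron move is available. Put $\delta=\delta(x,a)$ and $\mu=K\delta$. A grid step does not cross zero, so replacing $a_j$ by $a_j+t\eta$, with $t=\pm1$, changes $E$ by
$$\eta\big[\lambda_j\sigma'(a_j;t)-\mu_jt\big]-\tfrac K2\eta^2\big\|te_j-\sigma'(a_j;t)We_j\big\|^2.$$
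Since $W_{jj}=0$, the subtracted term is at most $K\eta^2\Lambda^2$. Therefore $\mu$ is an $\varepsilon$-multiplier with $\varepsilon=2K\eta\Lambda^2=\Lambda h\le1$.

If $\mu\ne0$, Lemma 2 in the direction $(0,-\mu/\|\mu\|)$ gives $-\Lambda\le-\|\mu\|+\varepsilon\Lambda$. Thus $\|\mu\|\le2\Lambda$ and $\|\delta\|\le2\Lambda/K<\rho$. In addition,
$$|b_\delta(x)-b(x_0)|\le\Lambda^2h+2\Lambda^2/K<\gamma/2.$$
Validity therefore supplies $u^*\in\mathcal U$ with $b_\delta'(x;f(x)+g(x)u^*)\ge\gamma$.

Replacing $f(x),g(x)$ by $f_0,g_0$ costs at most $\Lambda^3h$. Applying Lemma 2 costs at most $\varepsilon\Lambda^2=\Lambda^3h$. The maximizer in the algorithm is at least as good as $u^*$, and rounding it costs at most $2\Lambda^3h$. So $v=f_0+g_0\hat u$ satisfies $\mu^TVv\ge\gamma-4\Lambda^3h$. The state move changes $E$ by
$$\tau\mu^TVv-\tfrac K2\tau^2\|Vv\|^2\ge\tau\big(\gamma-\tfrac92\Lambda^3h\big)\ge\tfrac34\gamma\tau,$$
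and hence produces a configuration.

*Output.* At $i=I$, (4) and (8) give
$$b(x)\ge b(x_0)+\tfrac34\gamma h-\Lambda^2/K\ge b(x_0)+\tfrac58\gamma h.$$
Replacing $w/I$ by the returned input costs at most $\Lambda^2h^2\le\gamma h/32$, so that input solves Problem 1.

*Running time.* By (4) and (8), the values of $E$ on configurations lie in an interval of length $\Lambda^2h+\Lambda^2/K\le1$. There are thus at most $1/(K\eta^2\Lambda^2)=4K/h^2$ neuron moves, and there are $K\Lambda$ state moves.

Every configuration satisfies $\frac K2\|\delta\|^2-\Lambda\|\delta\|\le b(x)-E\le1$, so $\|\delta\|\le1$. Configurations therefore have polynomial bit length, and their values of $E$ have a common denominator of polynomial length. Each iteration takes polynomial time, which gives the stated bound.

*Membership in PLS.* Take as candidate solutions the configurations within this length bound. They can be recognized by linear programming. Let the value be $E$, shifted and scaled to a positive integer. Let $\mathrm{next}$ perform one iteration when $i<I$ and do nothing when $i=I$. Give all other strings value zero and send them to the initial configuration. Every local optimum has $i=I$ and so yields a solution. ∎

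### A.5 Construction of the Hard Instances

We describe the *full* construction, which is used for local search relations. The *reduced* construction for general $R$ is a part of it. Let $\zeta$ have $\kappa$ bits.

**Encoding a circuit.** Given a NOR circuit, form a set $B$ containing a *flag* $o$, two *rails* $w^0,w^1$ for each wire $w$, and four elements $p_{00},p_{01},p_{10},p_{11}$ for each gate. Its *clauses* are the pairs $\{w^0,w^1\}$, the singleton consisting of the output's $1$-rail, and, for each gate $w=\mathrm{NOR}(\alpha,\beta)$, the sets
$$\{\alpha^0,p_{10},p_{11}\},\quad\{\alpha^1,p_{00},p_{01}\},\quad\{\beta^0,p_{01},p_{11}\},\quad\{\beta^1,p_{00},p_{10}\},\quad\{w^0,p_{00}\}.$$

Call $P\subseteq B$ *exact* if it contains $o$ and meets each clause exactly once. Exact sets correspond to accepted inputs, efficiently in both directions. Since the clauses cover $B\setminus\{o\}$, no exact set properly contains another.

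For the indicator vector $X$ of $P$, define
$$q(P)=2X_o-4\sum_{\text{clauses }H}\Big(\sum_{j\in H}X_j-X_o\Big)^2=\sum_jq_jX_j+\sum_{i<j}q_{ij}X_iX_j,$$
and let
$$Q(y)=\sum_jq_jy_j+\sum_{i<j}q_{ij}\min\{y_i,y_j\}.$$

**The counter.** Choose $\ell$ with $\mathrm{val}<2^{\ell-1}$. Let $\mathrm{val}^*$ equal $2^{\ell-1}$ at local optima and equal $\mathrm{val}$ elsewhere. For $k=1,\dots,\ell$, let *block* $B_k$ encode the circuit that accepts $(\zeta,\chi_1,\dots,\chi_{k-1},\pi)$ when
$$\mathrm{val}^*(\zeta,\pi)\ge\sum_{i<k}\chi_i2^{\ell-i}+2^{\ell-k}.\tag{9}$$
In particular, $B_1$ encodes $R$.

Given values of $\zeta$ and $\chi$, a rail of an input wire $\zeta_i$ or $\chi_i$ is *forbidden* if it represents the opposite value. An exact set with no forbidden rail is *admissible*. Let $\tilde q(P)$ be $q(P)$ minus four times the number of forbidden rails in $P$. Then
$$\tilde q(\emptyset)=0,\qquad\tilde q(P)=2\ \text{ if }P\text{ is admissible},\qquad\tilde q(P)\le-2\ \text{ otherwise}.\tag{10}$$

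Suppose each block holds either the empty set or an admissible set, where $\chi_k=1$ exactly when block $k$ is nonempty. Suppose also that $\chi_1=0$. We can then compute in polynomial time an admissible set $P^*$ for some empty block, as follows.

Let $Z=\sum_i\chi_i2^{\ell-i}<2^{\ell-1}$. The last nonempty block contains a $\pi$ with $\mathrm{val}^*\ge Z$. If there is no such block, then $Z=0$ and we take the all-zero $\pi$. Either $\pi$ or $\mathrm{next}(\zeta,\pi)$ has $\mathrm{val}^*\ge Z+1$. For the last empty block, the right side of (9) is exactly $Z+1$, which gives $P^*$.

Fix a polynomial-size NOR circuit, the *advisor*, that takes $\zeta$ and the contents of the blocks as input. For each block element $j$ it has a gate $\mathrm{adv}(j)$, which in the situation above outputs whether $j\in P^*$.

**Coordinates.** The vector $y$ consists of instance coordinates $z_1,\dots,z_\kappa$, one coordinate for each block element, one for each advisor gate, and a *seed* $t_j$ for each block element $j$.

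Order the *levels* as follows: $B_1,\dots,B_\ell$, then the advisor gates one at a time in topological order, then all seeds together. Coordinates in the $p$-th level have *scale* $\vartheta^{p-1}$, where $\vartheta$ is chosen below. Instance coordinates have scale $1$. Write $d_j$ for the scale of coordinate $j$, and $d$ for the scale of the seeds. The *box* is defined by $t_j\in[-d,d]$ for seeds and $y_j\in[0,d_j]$ for all other coordinates.

A non-seed coordinate $i$ *reads* $0$ if $y_i\le d_i/3$, and *reads* $1$ if $y_i\ge2d_i/3$. The values of $\zeta$ and $\chi$ at a point are the readings of the instance coordinates and of the flags. For $\beta\in\{0,1\}$, define the *switch*
$$[\,j\mid i=\beta\,]=\sigma\Big(y_j+12d_j(2\beta-1)\big(y_i/d_i-\tfrac12\big)\Big).$$
On the box, this neuron is strictly active when $i$ reads $\beta$ and strictly inactive when $i$ reads $1-\beta$.

**The network.** Let $\Phi(y)$ be the sum of the following terms.

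- **(T1)** For each block, its function $Q$, minus $4[\,w^{1-\beta}\mid i=\beta\,]$ for each $\beta\in\{0,1\}$ and each input wire $w$ that carries a bit of $\zeta$ or $\chi$. Here $i$ is the corresponding instance coordinate or flag. For $B_1$, add the constant $24\kappa$.
- **(T2)** For each advisor gate $j$ with inputs $i,i'$, the term $2y_j-4[\,j\mid i=1\,]-4[\,j\mid i'=1\,]$.
- **(T3)** For each block element $j$, the term $\Gamma_1\big(\sigma(-2t_j-y_j)-\sigma(t_j-y_j)\big)$.
- **(T4)** For each seed, the term $\Gamma_2\big(t_j-2[\,t_j\mid\mathrm{adv}(j)=0\,]\big)$.
- **(T5)** For each instance coordinate, the term $\Gamma_3\big(2\sigma(z_i-\frac12)-z_i\big)$.
- **(T6)** For each coordinate with box interval $[l_j,r_j]$, the term $-\Gamma_4\big(\sigma(l_j-y_j)+\sigma(y_j-r_j)\big)$.

Write each $\min\{y_i,y_j\}$ as $y_i-\sigma(y_i-y_j)$. Then implement each linear term $y_j$ as $\sigma(y_j+2)-2$, which is exact near the box. This gives a one-hidden-layer network $\Phi=\text{const}+\sum_\nu\Omega_\nu\sigma(a_\nu(y))$. The *rate* of neuron $\nu$ in coordinate $j$ is $|\Omega_\nu\,\partial a_\nu/\partial y_j|$.

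Choose the constants in the following order.

1. Let $\Gamma_1$ exceed by at least $2$ the total rate, in each block coordinate, of the (T1) neurons of its own block. These rates do not depend on $\vartheta$. Let $\Gamma_2=3\Gamma_1+1$.
2. Take $\vartheta\le1/3$ small enough that:
   - (i) the rates in coordinate $i$ of the switches $[\,j\mid i=\beta\,]$, summed over all switches for which $i$ is not an instance coordinate, total at most $1$;
   - (ii) on the box, the terms (T2)–(T4) and the terms (T1) for $k\ge2$ total at most $1/16$ in absolute value;
   - (iii) $\Gamma_1|B_1|\vartheta\le1/16$.
3. Let $\Gamma_3$ exceed by at least $8$ the total rate of the switches in each instance coordinate.
4. Let $\Gamma_4$ exceed by at least $1$ the total rate of (T1)–(T5) in each coordinate.

Each quantity in (i)–(iii) is at most $\vartheta$ times a polynomial that is independent of $\vartheta$. So $1/\vartheta$ and the $\Gamma_i$ can be polynomially bounded integers, and all coefficients have polynomial magnitude and bit length.

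Finally, set
$$b(s,y)=16\Phi(y)+4-8\sigma(s)+8\sigma(s-4).$$
Let $x(\zeta)$ have $z=\zeta$ and all other coordinates zero. Let $\mathcal C$ be the set of states at which

- every $z_i$ has a reading, and
- if $s>4$, every coordinate of $B_1$ has a reading and those reading $1$ form an admissible set.

Each way of violating these conditions restricts at most four coordinates to intervals. The complement of $\mathcal C$ is therefore a union of polynomially many boxes.

The **reduced** construction keeps only the instance coordinates, a block $B_1$ encoding $R$, and the corresponding terms (T1), (T5) and (T6). In it we put $d=0$.

In both constructions, if $y$ is in the box and $z$ is Boolean, then the term (T1) of $B_1$ equals
$$\int_0^1\tilde q(P_\theta)\,d\theta,\qquad P_\theta=\{j\in B_1:y_j>\theta\}.\tag{11}$$
Indeed, $Q(y)=\int_0^1q(P_\theta)\,d\theta$, and each of the $\kappa$ active switches contributes $-4y_j-24$.

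### A.6 Absence of Dead Ends

To anticipate perturbations, we let an adversary decide the status of unstable neurons with positive output weight. A *pattern* at $y$ is a set $S$ of neurons with $\Omega_\nu>0$ that includes all such neurons with $a_\nu(y)>0$ and none with $a_\nu(y)<0$. Define
$$D_S(y;v)=\sum_{\nu\in S}\Omega_\nu\nabla a_\nu^Tv+\sum_{\Omega_\nu<0}\Omega_\nu\,\sigma'\big(a_\nu(y);\nabla a_\nu^Tv\big)\ \le\ \Phi'(y;v).$$
Call $(y,S)$ *stuck* if $D_S(y;v)<1$ for all $v\in[-1,1]^m$.

**Lemma 3.** In the full construction, every stuck pair has $\Phi(y)\ge15/8$. In the reduced construction, every stuck pair has $\Phi(y)=2$ or $y=(\zeta,0)$ with $\zeta$ Boolean.

*Proof.* Let $(y,S)$ be stuck, and call $D_S(y;v)$ the *gain* of $v$.

*Step 1: the box.* If a coordinate is outside its interval, moving it inward gains at least $1$ by the choice of $\Gamma_4$. So $y$ is in the box. All directions used below are feasible for the box, so (T6) contributes nothing to them.

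*Step 2: instance coordinates.* If $0<z_i<1$, then (T5) contributes $\Gamma_3$ in one of the two directions along $z_i$, whatever $S$ is. That direction gains at least $8$. So $z$ is Boolean.

*Step 3: blocks.* We show by induction on $k$ that $B_k$ is either

- *empty*: all its coordinates are at most $d$; or
- *full*: its coordinates equal their scale on an admissible set and are at most $d$ elsewhere.

In both cases every coordinate of the block has a reading.

By the induction hypothesis, the switches of $B_k$ are strictly active or strictly inactive. As a function of this block, its term (T1) is therefore locally $Q-4\sum_{\text{forbidden}}y_j$ plus a constant. By (i), switches of later levels change the gain of any direction within the block by at most $1$.

Suppose $y_j>d$. Then $\sigma(t_j-y_j)$ is strictly inactive. The neuron $\sigma(-2t_j-y_j)$ is not in $S$, since otherwise $-e_j$ would gain at least $\Gamma_1-(\Gamma_1-2)-1=1$. So (T3) contributes nothing to directions supported on coordinates above $d$.

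Let $\theta>d$ differ from all coordinate values, and suppose $P=\{j\in B_k:y_j>\theta\}$ is nonempty. Under the directions $\pm\mathbf 1_P$, equal coordinates move together. Hence the block's term (T1) contributes $\pm\tilde q(P)$, independently of $S$. If $P$ were not admissible, then $-\mathbf 1_P$ would gain at least $1$ by (10).

All these sets $P$ are thus admissible. They are nested, so they coincide. The coordinates above $d$, if there are any, therefore form an admissible set $P$ and share one value. That value equals the scale of the block, since otherwise $\mathbf 1_P$ would gain at least $1$.

This completes the induction. Together with (11), it proves the lemma for the reduced construction.

*Step 4: gates and seeds.* Proceed in topological order. If both inputs of gate $j$ read $0$, its term (T2) has slope $2$ in $y_j$. Otherwise the slope is at most $-2$. By (i), this forces $y_j=d_j$ in the first case and $y_j=0$ in the second. So the gates evaluate the advisor on the readings.

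The term (T4) now has slope $\pm\Gamma_2$ in $t_j$, while (T3) has total rate $3\Gamma_1=\Gamma_2-1$ in $t_j$. Hence $t_j=d$ if $\mathrm{adv}(j)$ reads $1$, and $t_j=-d$ otherwise.

*Step 5: the first block is full.* Suppose $B_1$ is empty. The advisor then names an admissible set $P^*$ in an empty block $B_k$.

For $j\in B_k\setminus P^*$ we have $t_j=-d$ and $0\le y_j\le d$, so (T3) has slope $-\Gamma_1$ in $y_j$. This forces $y_j=0$, since otherwise $-e_j$ gains at least $1$.

For $j\in P^*$ we have $t_j=d$, so (T3) has slope $\Gamma_1$ when $y_j<d$. This forces $y_j=d$.

The block therefore equals $d\,\mathbf 1_{P^*}$. In the direction $\mathbf 1_{P^*}$, equal coordinates move together. The block's term (T1) contributes $2$, the term (T3) contributes $0$, and later switches contribute at least $-1$. This contradicts being stuck.

So $B_1$ is full. By (11) and (iii), its term (T1) is at least $2-1/16$. The terms (T5) and (T6) vanish, and (ii) gives $\Phi(y)\ge15/8$. ∎

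### A.7 Proof of Proposition 2

**(a)** At $x(\zeta)$ we have $\Phi\ge-1/16$, so $b\ge3$.

Now suppose $b(s,y)>-1$, so that $\Phi(y)>-5/16$. Projection onto the box neither lowers $\Phi$ nor changes any reading, so assume $y$ is in the box. Moving $z_i$ to the nearer endpoint raises $\Phi$ at rate at least $8$. For Boolean $z$, (10), (11) and (ii) give
$$\Phi\le2|\Theta|+\tfrac1{16},\qquad\Theta=\{\theta\in(0,1):P_\theta\text{ is admissible}\}.$$
If some $z_i$ had no reading, we would get $\Phi(y)\le33/16-8/3<-5/16$. So every $z_i$ has a reading.

If $s>4$, then $\Phi>27/16$, and after rounding $z$ we get $|\Theta|>13/16$. Choose $\theta<1/3$ and $\theta'>2/3$ in $\Theta$. The nested admissible sets $P_\theta$ and $P_{\theta'}$ coincide. Hence $(s,y)\in\mathcal C$.

**(b)** The readings of $z$ cannot change along a continuous trajectory in $\mathcal C$. At $s=5$, the readings of $B_1$ therefore form an admissible set for $\zeta$, and this set encodes $\pi$.

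**(c)** Use the reduced construction, and suppose $R$ is total. If $|b|<1$, then $\Phi<29/16$. By Lemma 3, some $u\in\mathcal U$ has $\Phi'(y;u)\ge1$, unless $y=(\zeta,0)$. In that case take $u=\mathbf 1_P$ for an admissible $P$, which gives $\Phi'(y;u)=2$. In either case $b'\ge16-8\ge1$.

If some $\zeta$ has no solution, then (11) and the projection and rounding in (a) show that $\Phi\le0$ near $y=(\zeta,0)$, with equality at that point. At this $y$ and $s=1/2$, we have $b=0$ and $b'\le-8$ for every input. This violates (1).

**(d)** Use the full construction. By Farkas' lemma, an infeasible system of rational linear inequalities has an infeasibility certificate of polynomial bit length [21]. Consequently there is a polynomial $p$ such that an infeasible system of bit length $L$ remains infeasible when each inequality is relaxed by $2^{-p(L)}$.

Suppose $\delta\in\Delta_\rho$ and $|b_\delta(s,y)|<1$. For each neuron of $\Phi$, let $\epsilon_\nu$ be the sign of $a_\nu(y)+\delta_\nu$. Consider the following system in $y^*$:
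$$a_\nu(y^*)\ge0\ \text{ if }\epsilon_\nu\ge0,\qquad a_\nu(y^*)\le0\ \text{ if }\epsilon_\nu\le0,$$
$$\text{const}+\sum_{\epsilon_\nu>0}\Omega_\nu a_\nu(y^*)\le\tfrac{29}{16}.$$

The point $y$ violates each inequality by at most $\rho\cdot\mathrm{poly}$. All such systems have polynomial bit length. So one explicit $\rho=2^{-\mathrm{poly}}$ guarantees that an exact solution $y^*$ always exists.

We have $\Phi(y^*)\le29/16<15/8$, and $S=\{\nu:\Omega_\nu>0,\ \epsilon_\nu>0\}$ is a pattern at $y^*$. Lemma 3 gives $u\in\mathcal U$ with $D_S(y^*;u)\ge1$.

We claim that $\Phi_\delta'(y;u)\ge D_S(y^*;u)$, neuron by neuron. For a neuron with positive weight, the two contributions differ only when $\epsilon_\nu=0$, where the left one is nonnegative and the right one is zero. For a neuron with negative weight, $a_\nu(y^*)$ either has sign $\epsilon_\nu$ or is zero, and $\sigma'(a;t)\le\sigma'(0;t)$ for all $a$ and $t$. This proves the claim.

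The two neurons in $s$ contribute at least $-8$. Hence $b_\delta'\ge8$. ∎

### A.8 Proof of Theorem 2

Membership in PLS is part of Theorem 1. The instances of Proposition 2 satisfy Assumption 1 with polynomial $\Lambda$. Given an oracle for Problem 1, simulate the controller of Lemma 1 from $x(\zeta)$ until time $5$, rounding measurements to a fixed grid. System (5) can be integrated exactly, and there are at most $5/h$ queries, each of polynomial size. By Proposition 2(a,b), the final state solves $R$.

With part (d), this proves PLS-hardness. With part (c) and $\kappa=0$, it finds a satisfying assignment of any satisfiable circuit, which proves NP-hardness.

For the last claim, use the reduced construction with $\kappa=0$ at the state $s=1/2$, $y=0$. There $b=0$, and any feasible input of the filter satisfies $b'\ge0$, so $\Phi(tu)>0$ for small $t>0$. Projecting onto the box and applying (10) and (11) shows that $\{j:u_j>\theta\}$ is admissible for some $\theta>0$. There are at most $m$ nonempty sets of this form to try. ∎

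### A.9 Proof of Corollary 1

Apply Proposition 2(d), for each instance length, to a PLS problem with no polynomial-size circuits. A controller as in item 1 could be unrolled until time $5$. By Proposition 2(b), the result would be a polynomial-size circuit for that problem. It remains to obtain such a controller from items 2 and 3.

In item 2, both $\tilde b$ and $\nabla\tilde b$ have polynomial Lipschitz constants. The input $\operatorname{sign}\nabla_y\tilde b$ maximizes the derivative of $\tilde b$ along (5). In item 3, both $\tilde b$ and the policy have polynomial Lipschitz constants, and we use the input of the policy.

In either case, evaluating the gradient or policy to inverse-polynomial accuracy takes a polynomial-size circuit. Holding the resulting input, clipped to $\mathcal U$, for a suitable inverse-polynomial period has two effects. The value of $\tilde b$ changes by at most $\gamma/4$. If the period starts with $0\le\tilde b\le\gamma/2$, then the derivative of $\tilde b$ is at least $\gamma/2$ throughout. So $\tilde b$ stays nonnegative, and the controller is safe. ∎

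### A.10 Proof of Theorem 3

**Part 1.** Introduce existential variables for $u$, the neuron values and their directional derivatives. Both conditions then become $\forall\exists$ sentences over the reals whose quantifier-free part is a polynomial-size Boolean combination of rational linear inequalities. Truth of such sentences is in $\Pi_2^p$ [22]. Hardness is Proposition 2(c).

**Part 2.** By Proposition 1, an invalid network has a triple $(x,\delta,\mu)$ violating (3). Guess the signs of $a(x,\delta)$. By (2), they confine $\mu$ to a rational polyhedron that does not otherwise depend on $(x,\delta)$. Backward induction over the neurons shows that this polyhedron is bounded.

By linear programming duality, the violation of (3) means that
$$\mu^TVf(x)+c^T\omega<\gamma\qquad\text{for some }\omega\ge0\text{ with }A^T\omega=g^TV^T\mu.$$
For fixed $x$, the left side is linear and bounded below on a pointed polyhedron of pairs $(\mu,\omega)$. Its minimum is attained at a vertex, which has polynomial bit length. Guess that vertex as well. The remaining conditions on $(x,\delta)$ are linear equations and strict linear inequalities, whose feasibility is decidable in polynomial time. So validity is in coNP.

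For hardness, take $\Phi$ from the reduced construction with $\kappa=0$. It attains the value $2$ if $R$ is satisfiable, and it is nonpositive otherwise. Let $f=g=0$, $b=2\Phi-4$ and $\gamma=1$. Let $\rho$ be the reciprocal of the sum of the absolute output weights of $b$, which is inverse polynomial.

If $R$ is unsatisfiable, then $b_\delta<-1$ everywhere for all $\delta\in\Delta_\rho$, so $b$ is valid. If $R$ is satisfiable, then validity fails at a zero of $b$. ∎
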